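# The Largest Solid Angle of Cone-Like Domains of Attraction for Random Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**— *Niijima trained single layer associative memories by enlarging cone-like domains of attraction. We ask how large these domains can be made at all. Let $m$ independent uniformly random binary patterns be stored in $n$ units, and put $L=\ln(n/m)$. Suppose that $m\to\infty$, $n/m\to\infty$ and $\ln n=o(m)$. With high probability, the largest solid angle that can be given to all $m$ cones simultaneously is $L^{-(1/4+o(1))m}$. The correlation and generalized-inverse recordings give $L^{-(1/2+o(1))m}$, so optimal learning halves their exponent. The optimal exponent is attained by linear programming, with a weight matrix of rank about $m/2$. We also determine the exponent when $n\le e^m$ and $(\ln n)/m$ has a positive limit. The two classical recordings attain it if and only if this limit is at least $\ln 2$.*

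**Keywords**—Cone-like domains, Solid angle, Autoassociative memory networks, Learning algorithm, Random polytopes.

## 1. INTRODUCTION

A domain of attraction can be measured by the radius of a ball it contains, or by the fraction of the input space it occupies.

The radius has received much attention. McEliece et al. (1987) and Komlós & Paturi (1988) estimated it for the correlation recording, and Gardner (1988) calculated the best stability margin over all weights. Venkatesh et al. (1990) proposed spectral rules that shape the basins.

Niijima (1996) observed that, for real-valued inputs, the set recalled in one step contains a whole cone rooted at the stored pattern. His learning algorithm enlarges the angles between pairs of faces of these cones, together with some surrounding stripes. The fraction of space occupied by such a domain is the solid angle of its cone. We know of no earlier estimate of how large learning can make this quantity.

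In this paper, we answer the question to leading exponential order for uniformly random patterns. Let $\Omega$ be the supremum, over all networks storing $m$ such patterns in $n$ units, of the smallest of the $m$ solid angles. Put $L=\ln(n/m)$. For $C_0m\le n\le\exp(m/\ln^2m)$, we prove that

$$
c\,L^{-1/4}(\ln L)^{-1/2}\le \Omega^{1/m}\le C\,L^{-1/4}\tag{1}
$$

with probability tending to 1 as $m\to\infty$. Here $c,C,C_0$ are positive absolute constants. The definitions, and an estimate of solid angles by rank and margin, are given in Section 2.

By the counting theorem of Wendel (1962) and Cover (1965), a random dichotomy of $m$ points becomes separable in dimension about $m/2$. Our algorithm makes all units share one subspace of slightly larger dimension. This gives the lower bound in (1), and is described in Section 3.

The main task is to show that no other weights do substantially better, whatever their rank and margins. We reduce the dimension, sample points from the cones, and combine a volume inequality with the Sauer–Shelah lemma. The resulting bound covers the entire one-step recall regions, under every Gaussian input distribution. We also find the optimal exponent when $n\le e^m$ grows exponentially in $m$. These results are proved in Section 4.

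In Section 5, we compare the optimum with the correlation and generalized-inverse recordings (Kohonen, 1984). Section 6 contains concluding remarks.

## 2. SOLID ANGLES OF CONE-LIKE DOMAINS

We consider the network

$$
\varphi_i(x)=f(W_i\cdot x-\theta_i),\qquad f(t)=\frac1{1+e^{-t}},\qquad i=1,\dots,n,
$$

on $R^n$, and write $W$ for the matrix with rows $W_i$. Let $x^1,\dots,x^m$ be independent and uniform in $\{0,1\}^n$. Put $\xi^\nu=2x^\nu-\mathbf 1$, and let $\Xi=(\sigma_{i\nu})$ be the $n\times m$ matrix with columns $\xi^\nu$. Its rows $\sigma_i$ are independent and uniform in $\{\pm1\}^m$.

Fix $0<\varepsilon<1/2$ and put $\alpha=\ln((1-\varepsilon)/\varepsilon)$. The network *stores* the patterns if

$$
\sigma_{i\nu}(W_i\cdot x^\nu-\theta_i)\ge\alpha\qquad\text{for all } i,\nu. \tag{2}
$$

Niijima's cone is $Cone(x^\nu)=x^\nu+\Gamma_\nu$, where

$$
\Gamma_\nu=\{z\mid \sigma_{i\nu}W_i\cdot z\ge0\ \text{ for all } i\}.
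$$

For $0<\rho<1$, his cone-like domain is

$$
D_\rho(x^\nu)=\{x\mid \sigma_{i\nu}W_i\cdot(x-x^\nu)\ge-\rho\,|W_i\cdot x^\nu-\theta_i|\ \text{ for all } i\}.
$$

Under (2), it lies between $Cone(x^\nu)$ and the one-step recall region

$$
R_\nu=\{x\mid\sigma_{i\nu}(W_i\cdot x-\theta_i)>0\ \text{ for all } i\}.
$$

Let $\gamma$ denote the standard Gaussian measure of the Euclidean space at hand. The *solid angle* of the cone is $\omega_\nu=\gamma(\Gamma_\nu)$. Under (2), almost every ray from the origin eventually stays in all three domains or outside all three, according as its direction is in $\Gamma_\nu$ or not. Hence $\omega_\nu$ is the limiting fraction of a large ball occupied by any of them. We define

$$
\Omega=\sup_{W,\theta\text{ satisfying (2)}}\ \min_\nu\omega_\nu,\qquad
\Omega^*=\sup_Y\ \min_\nu P(\sigma_{i\nu}Y_i>0\ \text{ for all } i).
$$

Here $Y$ ranges over all Gaussian vectors in $R^n$, with arbitrary mean and covariance, and $\Omega=0$ if (2) has no solution. Thus $\Omega^*$ bounds $\min_\nu P(x\in R_\nu)$ for every network and every Gaussian input $x$. Taking $x=sg$, with $g$ standard Gaussian and $s\to\infty$, gives $\Omega\le\Omega^*$.

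Throughout the paper we assume

$$
C_0m\le n\le e^m,\qquad L=\ln(n/m), \tag{3}
$$

where $C_0$ is a sufficiently large absolute constant. In particular, $L$ is large and $L\le m$. "With high probability" refers to $m\to\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|K|$ for volume, $B$ for the open unit ball, and $\beta_k$ for its volume in $R^k$. Recall that $(c/k)^{k/2}\le\beta_k\le(2\pi e/k)^{k/2}$.

We need three standard estimates. First, for $A\subset R^k$ and $0<s\le1$, changes of variables give

$$
\gamma(sA)\ge s^k\gamma(A),\qquad\text{and}\qquad \gamma(a+A)\ge e^{-\|a\|^2/2}\gamma(A)\ \text{ if }A=-A. \tag{4}
$$

Second, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Therefore, if $Z=\{z\mid |a_j\cdot z|\le1\text{ for all }j\}$ is defined by at most $n$ vectors of norm at most 1, then

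$$
\gamma(\sqrt{2L}\,Z)\ge(1-e^{-L})^n\ge e^{-2m}. \tag{5}
$$

Third, with high probability (Vershynin, 2018, Theorem 4.6.1),

$$
\text{all $m$ singular values of $\Xi$ lie in }[\sqrt n/2,\ 2\sqrt n]. \tag{6}
$$

**LEMMA 1.** Let $W$ have nonzero rows and rank at most $d$. Suppose that $0<\lambda\le1$ and $\sigma_{i\nu}W_i\cdot\xi^\nu\ge\lambda\sqrt{n/m}\,\|W_i\|$ for all $i,\nu$. Then

$$
\omega_\nu\ge e^{-3m}\bigl(\lambda/\sqrt{2L}\bigr)^d\qquad\text{for all }\nu.
$$

*Proof.* Put $a=\sqrt{m/n}\,\xi^\nu$ and $Z=\{z\mid|W_i\cdot z|\le\|W_i\|\text{ for all }i\}$. Then $\|a\|^2=m$ and $a+\lambda Z\subset\Gamma_\nu$. The set $Z$ is a cylinder over a subset of the row space of $W$. Hence (4) gives

$$
\omega_\nu\ge e^{-m/2}\gamma(\lambda Z)\ge e^{-m/2}\bigl(\lambda/\sqrt{2L}\bigr)^d\gamma(\sqrt{2L}\,Z),
$$

and we apply (5). ■

In this estimate, each dimension used by the weights costs a factor $\sqrt L$. It therefore pays to give up some margin in order to lower the rank.

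## 3. LEARNING ALGORITHM

Choose an integer $d$ with $m/2\le d\le m$ and a number $0<\kappa\le1/4$.

1. Draw a $d\times m$ matrix $G$ with independent standard Gaussian entries. Let $E\subset R^m$ be its row space.
2. For each unit $i$, find $u_i\in E$ satisfying the linear inequalities
$$
\sigma_{i\nu}u_{i\nu}\ge1\quad(\nu=1,\dots,m),\qquad \sigma_i\cdot u_i\le m/\kappa. \tag{7}
$$
3. Put $W_i=2\alpha\,\Xi(\Xi^T\Xi)^{-1}u_i$ and $\theta_i=W_i\cdot\mathbf 1/2$.

We then have $W_i\cdot x^\nu-\theta_i=W_i\cdot\xi^\nu/2=\alpha u_{i\nu}$. So (2) holds, and $W$ has rank at most $d$.

Taking $u_i=\sigma_i$ in Step 3 instead gives the generalized-inverse recording. Under (6), it satisfies Lemma 1 with $d=m$ and $\lambda=1/2$, so that

$$
\omega_\nu^{1/m}\ge cL^{-1/2}\qquad\text{for the generalized-inverse recording.} \tag{8}
$$

To analyze Step 2, we put

$$
I(t)=\ln2+t\ln t+(1-t)\ln(1-t),\qquad 1/2\le t\le1.
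$$

This function increases from 0 to $\ln2$, and $I(t)\ge2(t-1/2)^2$. For $b\ge0$, define $\delta(b)\in[1/2,1]$ by

$$
I(\delta(b))=\min(b,\ln2).
$$

**LEMMA 2.** For each fixed $\sigma_i$, the probability that (7) has no solution in $E$ is at most

$$
\min\left\{(1-\kappa)^{-m}e^{-mI(d/m)},\ \ e^{2\kappa^2m-mI(d/m)/2}\right\}.
$$

*Proof.* Let $g_\nu$ be $\sigma_{i\nu}$ times the $\nu$-th column of $G$. These are independent standard Gaussian vectors in $R^d$. Let $\bar g$ be their average, and put $g'_\nu=g_\nu-\kappa\bar g$.

Suppose $0\notin\operatorname{conv}\{g'_\nu\}$. Then some $w$ satisfies $w\cdot g_\nu>\kappa\,w\cdot\bar g$ for all $\nu$. Averaging gives $w\cdot\bar g>0$, so we may scale $w$ to have $\kappa\,w\cdot\bar g=1$. The vector $u_i=G^Tw$ then solves (7).

It remains to bound $P(0\in\operatorname{conv}\{g'_\nu\})$. Wendel's (1962) formula and the Chernoff bound give

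$$
P(0\in\operatorname{conv}\{g_\nu\})=2^{1-m}\sum_{j\ge d}\binom{m-1}{j}\le e^{-mI(d/m)}.
$$

Passing from $(g_\nu)$ to $(g'_\nu)$ multiplies the average by $s=1-\kappa$. It preserves the deviations $g_\nu-\bar g$, which are independent of the average. The density of the new law with respect to the old one is therefore

$$
F=s^{-d}\exp\left(-\tfrac12(s^{-2}-1)m\|\bar g\|^2\right).
$$

The first bound follows from $F\le s^{-m}$. The second follows from Schwarz' inequality, since

$$
\mathbb E F^2=\bigl(1-(1-s^2)^2\bigr)^{-d/2}\le(1-4\kappa^2)^{-m/2}\le e^{4\kappa^2m}.\qquad ■
$$

**THEOREM 1.** Assume (3). In each of the following cases, there are parameters $d,\kappa$ for which the algorithm, with high probability, stores the patterns with the stated bound.

(i) If $n\le\exp(m/\ln^2m)$, then $\min_\nu\omega_\nu^{1/m}\ge cL^{-1/4}(\ln L)^{-1/2}$.

(ii) If $(\ln n)/m\to b<\ln2$ and $\delta(b)<t<1$ is fixed, then $\min_\nu\omega_\nu^{1/m}\ge c(t,b)L^{-t/2}$, where $c(t,b)>0$.

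*Proof.* We use Kashin's theorem (Kashin, 1977; Szarek, 1978). For each $t<1$ there is $0<c_t\le1$ such that a uniformly random subspace of $R^m$ of dimension at most $tm$ satisfies, with high probability, $\|u\|_1\ge c_t\sqrt m\,\|u\|$ for all its elements.

On this event, (7) gives $\|u_i\|\le\sqrt m/(c_t\kappa)$, because $\|u_i\|_1=\sigma_i\cdot u_i$. By (6), $\|W_i\|\le4\alpha\|u_i\|/\sqrt n$. Also $\sigma_{i\nu}W_i\cdot\xi^\nu\ge2\alpha$. Thus Lemma 1 applies with $\lambda=c_t\kappa/2$ whenever Step 2 succeeds.

For (i), take $\kappa=1/\ln L$ and $d=\lceil(1/2+2\kappa)m\rceil\le3m/4$. Then $I(d/m)\ge8\kappa^2$. By Lemma 2 and $L\le m$, each unit fails with probability at most $e^{-2\kappa^2m}\le n^{-2}$. So all units succeed with high probability. The number $r=\lambda/\sqrt{2L}$ lies in $[1/L,1]$, and $d/m\le1/2+3/\ln L$. Hence

$$
\omega_\nu^{1/m}\ge e^{-3}r^{d/m}\ge e^{-6}r^{1/2},
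$$

which proves (i).

For (ii), take $d=\lfloor tm\rfloor$ and a constant $\kappa$ so small that $I(t)+\ln(1-\kappa)>b$. The first bound of Lemma 2 is then $o(1/n)$, and Lemma 1 gives the assertion. ■

In case (i), the stripes of $D_\rho(x^\nu)$ have width $\rho|W_i\cdot x^\nu-\theta_i|/\|W_i\|\ge c\rho\sqrt{n/m}/\ln L$. This is within a factor $C\ln L$ of their width under the generalized-inverse recording. Moreover, the weights grow only logarithmically in $1/\varepsilon$. So Niijima's contraction condition $\varepsilon^{1-\rho}(\sum_i\|W_i\|^2)^{1/2}<1$ holds for small $\varepsilon$.

## 4. UPPER BOUNDS FOR ALL NETWORKS

We first reduce the problem to dimension $m$. Call $\Xi$ *$\omega$-realizable* if there are $w_1,\dots,w_n\in R^m$ such that all the open cones

$$
A_\nu=\{y\in R^m\mid\sigma_{i\nu}w_i\cdot y>0\ \text{ for all }i\} \tag{9}
$$

have $\gamma(A_\nu)\ge\omega$. Part (a) below rests on a Gaussian form of the section inequality of Spingarn (1993).

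**LEMMA 3.** (a) For nonempty open convex sets $K_1,\dots,K_k$ in a Euclidean space, there is a linear subspace $E$ of dimension at most $k$ with $\gamma_E(K_\nu\cap E)\ge\gamma(K_\nu)$ for all $\nu$. Here $\gamma_E$ is the standard Gaussian measure of $E$.

(b) If $\Omega^*>2^{m+3}\omega$, then $\Xi$ is $\omega$-realizable.

*Proof.* (a) Let $E$ be spanned by the Gaussian barycenters of the sets. Fix one set $K$, put $a=\gamma(K)$, and define $\psi(z)=\gamma_E((K-z)\cap E)$ for $z\in E^\perp$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ln\psi$ is concave. By the choice of $E$, the probability measure $a^{-1}\psi\,d\gamma_{E^\perp}$ has mean zero. Jensen's inequality, applied to $\ln\psi$ and then to $t\ln t$, yields

$$
\ln\psi(0)\ge a^{-1}\int\psi\ln\psi\ d\gamma_{E^\perp}\ge\ln a.
$$

(b) Every Gaussian vector is an affine image of a standard one. By (a), adding unused coordinates if necessary, there are $w_i\in R^m$ and $t_i\in R$ such that the sets

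$$
K_\nu=\{y\in R^m\mid\sigma_{i\nu}(w_i\cdot y+t_i)>0\ \text{ for all }i\}
$$

have measure greater than $2^{m+3}\omega$. The cone

$$
\{(y,s)\in R^{m+1}\mid\sigma_{i\nu}(w_i\cdot y+t_is)>0\ \text{ for all }i\}
$$

contains $sK_\nu\times\{s\}$ for $1/2\le s\le1$. Since $\gamma([1/2,1])>1/8$, its measure is at least $\omega$ by (4). A second application of (a) brings these cones back to $R^m$. ■

Next we recall two known properties of convex bodies, in the form we need. The first is due to Stein (1956).

**LEMMA 4.** Let $K\subset B\subset R^m$ be nonempty, open and convex.

(a) There are $a\in K$ and an open convex set $S=-S\subset B$ with $a+S\subset K$ and $|S|\ge2^{-m}|K|$.

(b) Let $\ell=\ln(N/m)$ lie between a sufficiently large absolute constant and $m$, and put $c_0=1/256$. With probability at least $m^{-m}$, the convex hull of $N$ independent uniform points of $K$ has volume at least $(c_0\ell/m)^{m/2}|K|$.

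*Proof.* (a) Put $S=(K-a)\cap(a-K)$. By Fubini's theorem, the average of $|S|$ over $a\in K$ is $2^{-m}|K|$. Also $S\subset(K-K)/2\subset B$.

(b) Let $X\le1$ be the volume of the hull divided by $|K|$. Among all convex bodies, $\mathbb EX$ is smallest for a ball (Groemer, 1974).

For the ball, put $r=\frac14\sqrt{\ell/m}$. One coordinate of a uniform point has density at least $c\sqrt m(1-t^2)^{m/2}$. Integrating over $[r,r+m^{-1/2}]$, we see that every cap $\{y\cdot e>r\}$ with $\|e\|=1$ has probability at least $ce^{-2mr^2}\ge e^{-\ell/2}$.

Half-spaces have VC dimension $m+1$. So a sample of size at least $Cm\zeta^{-1}\ln(2/\zeta)$ meets every half-space of probability at least $\zeta$, with probability at least $1/2$ (Blumer et al., 1989). This applies to $N=me^\ell$ and $\zeta=e^{-\ell/2}$. When all the caps are met, the hull contains $rB$.

Thus $\mathbb EX\ge r^m/2$ for every $K$, and so $P(X\ge r^m/4)\ge r^m/4$. Finally, $r^m/4\ge(c_0\ell/m)^{m/2}\ge m^{-m}$. ■

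We shall use two more classical results.

- **The Blaschke–Santaló inequality** (see Schneider, 2014). A symmetric convex body $K\subset R^k$ and its polar $K^\circ$ satisfy $|K||K^\circ|\le\beta_k^2$.
- **The Sauer–Shelah lemma** (Sauer, 1972). A subset of $\{\pm1\}^k$ with more than $\sum_{j<d}\binom kj$ elements takes all $2^d$ sign patterns on some set of $d$ coordinates.

The use of the latter to find cubes in convex sets goes back to Elton (1983).

The weights may depend on $\Xi$ in any way. We remove this dependence by averaging, in the spirit of PAC-Bayesian bounds (McAllester, 1999). Let $T$ be random and independent of $\Xi$, and let $\mathcal A$ be an event determined by $(\Xi,T)$. Suppose that $P(\mathcal A\mid T)\le p$ for every $T$, and that $P(\mathcal A\mid\Xi)\ge q$ for every $\omega$-realizable $\Xi$. Then Fubini's theorem gives

$$
P(\Xi\text{ is $\omega$-realizable})\le p/q. \tag{10}
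$$

**THEOREM 2.** Assume (3). With probability at least $1-e^{-m^2}$,

$$
(\Omega^*)^{1/m}\le CL^{-1/4}.
$$

*Proof.* Put

$$
h=\frac1{\ln L},\quad d=\lceil(1/2-h)m\rceil,\quad k=\lfloor m/L\rfloor,\quad N=\lceil\sqrt{mn}\,\rceil,\quad\omega=C_1^mL^{-d/2},
$$

where the absolute constant $C_1\ge4$ is chosen below. We have $\omega^{1/m}\le C_1\sqrt e\,L^{-1/4}$. By Lemma 3(b), it suffices to show that $\Xi$ is $\omega$-realizable with probability at most $e^{-m^2}$.

Let $T=(y_1,\dots,y_m,z_1,\dots,z_N)$ consist of independent uniform points of $B\subset R^m$, and put

$$
Q=\{w\mid|w\cdot z_j|\le1\ \text{ for all }j\}.
$$

Call $T$ *wide* if

$$
|\operatorname{conv}\{z_j\}|\ge\bigl(c_0L/(8m)\bigr)^{m/2}\omega\beta_m.
$$

Say that $T$ *accepts* $\sigma\in\{\pm1\}^m$ if some $w\in Q$ satisfies $\sigma_\nu\,w\cdot y_\nu\ge1/2$ for all but at most $k$ indexes $\nu$. Let $\mathcal A$ be the event that $T$ is wide and accepts at least $n/L$ rows of $\Xi$.

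*Step 1: a volume obstruction.* Fix a wide $T$. We claim that there is no set $J$ of $d$ indexes such that, for every $\sigma\in\{\pm1\}^J$, some $w\in Q$ has $\sigma_\nu w\cdot y_\nu\ge1/2$ for all $\nu\in J$.

Suppose that $J$ exists. The image of $Q$ under $w\mapsto(w\cdot y_\nu)_{\nu\in J}$ is compact and convex, and its support function is at least $\frac12\|\cdot\|_1$. Hence it contains $[-1/2,1/2]^J$. The span $F$ of $\{y_\nu\}_{\nu\in J}$ therefore has dimension $d$. The map factors through the orthogonal projection $P_F$. On $F$ its determinant has absolute value at most 1, by Hadamard's inequality. Thus $|P_FQ|\ge1$.

Since $N\le n$ and the Gaussian density is at most 1, applying (5) in $F^\perp$ gives

$$
|Q\cap F^\perp|\ge e^{-2m}(2L)^{-(m-d)/2}.
$$

Over every point of $P_FQ$, the set $2Q$ contains a translate of $Q\cap F^\perp$. Consequently,

$$
|Q|\ge2^{-m}|P_FQ|\,|Q\cap F^\perp|\ge c^mL^{-(m-d)/2}. \tag{11}
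$$

On the other hand, $Q$ is the polar of $\operatorname{conv}\{\pm z_j\}$. As $T$ is wide, the Blaschke–Santaló inequality gives

$$
|Q|\le\beta_m\left(\frac{8m}{c_0L}\right)^{m/2}\omega^{-1}\le(C/C_1)^mL^{-(m-d)/2}.
$$

This contradicts (11) when $C_1$ is large enough, and the claim follows.

*Step 2: the value of $p$.* Keep $T$ wide. Fix a set of $k$ exceptional indexes and apply the Sauer–Shelah lemma on the remaining ones. By Step 1, at most $2^k\sum_{j<d}\binom mj$ sign vectors are accepted with exceptions in this set. By Hoeffding's inequality, a uniform sign vector is therefore accepted with probability at most

$$
\binom mk2^k\,2^{-m}\sum_{j<d}\binom mj\le(2eL)^{m/L}e^{-2h^2m}\le e^{-h^2m}.
$$

Put $r=\lceil n/L\rceil$. The rows are independent, and $h^2m\ge L/\ln^2L\ge2\ln(eL)$. Hence

$$
P(\mathcal A\mid T)\le\binom nre^{-h^2mr}\le\bigl(eL\,e^{-h^2m}\bigr)^r\le\exp(-mn/L^2)=:p.
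$$

If $T$ is not wide, this conditional probability is zero.

*Step 3: the value of $q$.* Fix an $\omega$-realizable $\Xi$, with cones (9). Lemma 4(a) gives

$$
a_\nu+S_\nu\subset A_\nu\cap B,\qquad|S_\nu|\ge2^{-m}\omega\beta_m.
$$

Put $b_{i\nu}=\sigma_{i\nu}w_i\cdot a_\nu>0$. Since $S_\nu$ is symmetric,

$$
|w_i\cdot z|\le b_{i\nu}\quad(z\in S_\nu),\qquad\sigma_{i\nu}w_i\cdot y\ge\tfrac12b_{i\nu}\quad(y\in a_\nu+\tfrac12S_\nu). \tag{12}
$$

Rescale each $w_i$ so that the $(k+1)$-th smallest of $b_{i1},\dots,b_{im}$ equals 1. This does not change the cones. In each row, at most $k$ of these numbers are now less than 1, and more than $m/L$ are at most 1. By counting, there is one index $\mu$ such that $b_{i\mu}\le1$ for at least $n/L$ rows $i$.

Consider the event that $y_\nu\in a_\nu+\frac12S_\nu$ for all $\nu$ and $z_j\in S_\mu$ for all $j$. Its probability is at least $(4^{-m}\omega)^{m+N}$. On this event, (12) shows that $T$ accepts every row with $b_{i\mu}\le1$, by means of $w=w_i$.

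Conditionally on this event, the $z_j$ are independent and uniform in $S_\mu$. Since $L/2\le\ln(N/m)\le m$, Lemma 4(b) shows that $T$ is wide with conditional probability at least $m^{-m}$. Using $4^{-m}\omega\ge L^{-m/2}$ and $m\le N\le2ne^{-L/2}$, we obtain

$$
P(\mathcal A\mid\Xi)\ge L^{-mN}m^{-m}\ge\exp\bigl(-4mn\,e^{-L/2}\ln L\bigr)=:q.
$$

As $L$ is large and $n=me^L$, we have $p/q\le\exp(-mn/(2L^2))\le e^{-m^2}$. The theorem follows from (10). ■

Theorems 1(i) and 2 prove (1).

For exponentially many units, a stronger upper bound holds. The auxiliary lemma below adapts the polar covering argument used by Karasev et al. (2015), following a suggestion of Kallus, for the solid angles of a simplex.

**LEMMA 5.** Let $A_1,\dots,A_d$ be nonempty open convex cones in a Euclidean space. Suppose that for every $\sigma\in\{\pm1\}^d$ some $w$ satisfies $\sigma_\nu w\cdot y>0$ for all $\nu$ and all $y\in A_\nu$. Then $\min_\nu\gamma(A_\nu)\le d\beta_d$.

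*Proof.* Any vectors $y_\nu\in A_\nu$ are linearly independent. Indeed, a nontrivial combination of them has positive inner product with the $w$ that matches the signs of its coefficients. By Lemma 3(a), we may therefore assume that the space is $R^d$.

Choose $a_\nu+S_\nu\subset A_\nu\cap B$ by Lemma 4(a). By independence, each hyperplane $w^\perp$ misses some $a_\nu+S_\nu$. For that $\nu$, we have $|w\cdot z|\le|w\cdot a_\nu|$ on $S_\nu$. Thus the polars $S_\nu^\circ$ cover the parallelepiped $\{w\mid|w\cdot a_\nu|\le1\text{ for all }\nu\}$, whose volume is at least $2^d$.

It follows that $|S_\nu^\circ|\ge2^d/d$ for some $\nu$. The Blaschke–Santaló inequality gives $\gamma(A_\nu)\le2^d|S_\nu|/\beta_d\le d\beta_d$. ■

**THEOREM 3.** Assume (3), let $(\ln n)/m\to b>0$, and fix $1/2<t<\delta(b)$. With high probability,

$$
(\Omega^*)^{1/m}\le C(t,b)L^{-t/2}.
$$

*Proof.* Put

$$
\tau=\tfrac12\bigl(I(\delta(b))-I(t)\bigr),\quad d=\lfloor tm\rfloor,\quad N=\lceil e^{\tau m}\rceil,\quad\omega=2d\beta_d\,(c_0\tau/2)^{-m/2}.
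$$

Then $\omega^{1/m}\le C(t,b)m^{-t/2}$, and $L\le m$. So it again suffices to bound the probability that $\Xi$ is $\omega$-realizable.

Now let $T=(y_{\nu j})$, $\nu\le m$, $j\le N$, consist of independent uniform points of $B\subset R^m$. Let $P_\nu$ be the convex hull of $y_{\nu1},\dots,y_{\nu N}$. Call $T$ wide if $|P_\nu|>d\beta_d\beta_m$ for all $\nu$. Say that $T$ accepts $\sigma$ if some $w$ has $\sigma_\nu w\cdot y_{\nu j}>0$ for all $\nu,j$. Let $\mathcal A$ be the event that $T$ is wide and accepts every row of $\Xi$.

If $T$ is wide, the cone generated by the interior of each $P_\nu$ has solid angle greater than $d\beta_d$. By Lemma 5, the accepted vectors cannot take all sign patterns on any $d$ coordinates. The Sauer–Shelah lemma shows that at least $\binom md$ vectors are rejected. Since $b-I(t)\ge2\tau$, we have for every $T$

$$
P(\mathcal A\mid T)\le\exp\left(-n2^{-m}\binom md\right)\le\exp\bigl(-e^{(2\tau+o(1))m}\bigr).
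$$

If $\Xi$ is $\omega$-realizable, then with probability at least $\omega^{mN}$ we have $y_{\nu j}\in A_\nu$ for all $\nu,j$. In this case every row is accepted. For large $m$, we have $\tau m/2\le\ln(N/m)\le m$. Lemma 4(b), applied independently to the sets $A_\nu\cap B$, then shows that $T$ is wide with conditional probability at least $m^{-m^2}$. Therefore

$$
P(\mathcal A\mid\Xi)\ge\omega^{mN}m^{-m^2}=\exp\bigl(-e^{(\tau+o(1))m}\bigr).
$$

The ratio in (10) tends to zero. ■

**COROLLARY.** Suppose that $m\to\infty$, $n/m\to\infty$, $n\le e^m$ and $(\ln n)/m\to b$. Then, in probability,

$$
\frac{\ln\Omega}{m\ln L}\to-\frac{\delta(b)}2,\qquad\frac{\ln\Omega^*}{m\ln L}\to-\frac{\delta(b)}2.
$$

*Proof.* Recall that $\Omega\le\Omega^*$ and $\delta(0)=1/2$. The lower bound follows from Theorem 1(ii) with $t\downarrow\delta(b)$ if $b<\ln2$, and from (8) otherwise. The upper bound follows from Theorem 2 if $b=0$, and from Theorem 3 with $t\uparrow\delta(b)$ otherwise. ■

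## 5. COMPARISON WITH THE CLASSICAL RECORDINGS

Up to positive factors, the correlation and generalized-inverse recordings are

$$
W=\Xi\,\Xi^T\qquad\text{and}\qquad W=\Xi(\Xi^T\Xi)^{-1}\Xi^T,
$$

with their diagonals retained. Their cones are defined whether or not (2) holds.

The following estimate is a one-sided version of known volume bounds for polars of random sign polytopes (Giannopoulos & Hartzoulaki, 2002; Litvak et al., 2005). We include a proof, using the block argument of Montgomery-Smith (1990).

**THEOREM 4.** Assume (3). With high probability, both recordings satisfy

$$
cL^{-1/2}\le\omega_\nu^{1/m}\le CL^{-1/2}\qquad\text{for all }\nu.
$$

*Proof.* Put $H_\nu=\{y\in R^m\mid\sigma_{i\nu}\,\sigma_i\cdot y\ge0\text{ for all }i\}$. For standard Gaussian $g$, we have $Wg=\Xi y$, where $y$ is centered Gaussian with covariance $(\Xi^T\Xi)^{\pm1}$. Thus $\omega_\nu=P(y\in H_\nu)$. Under (6), the covariance has condition number at most 16. Since $H_\nu$ is a cone, we may rescale $y$ and compare densities to get

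$$
4^{-m}\gamma(H_\nu)\le\omega_\nu\le4^m\gamma(H_\nu).
$$

The lower bound for both recordings now follows from (8).

For the upper bound, divide the indexes $\mu\ne\nu$ into $k=\lfloor L/6\rfloor$ nonempty blocks of sizes $m_j\le2m/k$. Let $\phi(y)$ be the sum of the Euclidean norms of the blocks of $y$.

Fix $y\in B$ with $\phi(y)>2$. By the Paley–Zygmund inequality and symmetry, a block sum $\sum_\mu\sigma_{i\nu}\sigma_{i\mu}y_\mu$ is at most $-1/2$ times the norm of that block with probability at least $3/32>e^{-3}$. If this happens in all blocks, then $\sigma_{i\nu}\sigma_i\cdot y\le y_\nu-\phi(y)/2<0$. Hence

$$
P(y\in H_\nu)\le(1-e^{-L/2})^n\le\exp(-me^{L/2})\le L^{-m/2}.
$$

The remaining points of $B$ lie in $\{|y_\nu|\le1,\ \phi(y)\le2\}$. Computing $\int_{R^{m-1}}e^{-\phi}$ by blocks and by level sets shows that this set has volume

$$
\frac{2^m}{(m-1)!}\prod_j m_j!\,\beta_{m_j}\le\frac{2^m(4\pi em/k)^{m/2}}{(m-1)!}\le\bigl(C/\sqrt L\bigr)^m\beta_m.
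$$

Thus $\mathbb E\gamma(H_\nu)\le(C/\sqrt L)^m$. By Markov's inequality, $\gamma(H_\nu)\le(2C/\sqrt L)^m$ for all $\nu$, except with probability at most $m2^{-m}$. ■

Under the assumptions of the Corollary, these recordings therefore have the optimal exponent exactly when $\delta(b)=1$, that is, when $b\ge\ln2$. This means that they store at most $(1+o(1))\log_2n$ patterns.

## 6. CONCLUDING REMARKS

We determined, to leading exponential order, how far the cone-like domains of random patterns can be enlarged simultaneously. When $n/m\to\infty$ and $\ln n=o(m)$, the best solid angle is, to this order, the square root of that given by the classical recordings. It is reached by mapping the $m$ patterns into about $m/2$ dimensions, although they are linearly independent with high probability.

The two sides of (1) differ by a factor of order $(\ln L)^{1/2}$, and we have not decided whether this factor is needed. Our results are asymptotic and give no numerical prediction for a network as small as Niijima's example, with $n=100$ and $m=26$. We also do not know which exponent the minimizer of his functional attains.

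Finally, the upper bounds concern recall in one step. They do not restrict the extended domains obtained by feeding the output back to the input.
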